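# Instance-Optimal Private Learning of Markov Chains: A Hall-Type Formula for the Number of Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ users holds a length-$T$ trajectory of an unknown Markov chain, and the transition matrix must be learned under user-level differential privacy. We determine, up to logarithmic factors, how many users each individual chain requires, for every initial distribution and every $T$, without ergodicity or mixing assumptions. For relative error $\alpha$ under pure $\varepsilon$-DP, the answer is
$$
\Gamma=\max_{E}\ \frac{|E|}{\mathbb E\min\{\alpha^2K_E,\ \varepsilon\alpha\sqrt{K_E},\ \varepsilon\}},
$$
where $E$ ranges over sets of possible transitions and $K_E$ counts one user's steps in $E$. A single estimator succeeds with $\widetilde O(\Gamma)$ users on every chain. If no row is deterministic, $\Omega(\Gamma)$ users are necessary even when the chain is known in advance to within $O(\alpha)$.

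We prove a similar characterization for maximum row-wise $\ell_1$ error and give a polynomial-time counterpart under approximate DP. As consequences, we close the pure-DP gap of Gupta, Guzmán and Ullah and obtain the optimal rates for short trajectories.

## 1 Introduction

A Markov model of text, mobility or browsing is fitted to many short records, one per person. User-level differential privacy (DP) asks that no single record noticeably affect the fitted model.

Gupta, Guzmán and Ullah [GGU26] began the minimax study of this problem for $S$-state chains with stationary probabilities at least $\pi_{\min}$ and pseudo-spectral gap at least $\gamma_{ps}$. When $T=\widetilde\Omega(1/(\gamma_{ps}\pi_{\min}))$, every user visits every state, and they reduce the problem to estimating a product distribution. Their rates are nearly tight under approximate DP and within a factor $\sqrt S$ under pure DP.

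Typical records are far from this regime. A document contains a small fraction of all contexts, and which ones it contains depends on the very transitions being estimated. Without privacy this is harmless, since only pooled counts matter. With privacy it also matters how the counts are divided among users. This leads to our question.

> *Which property of a given chain determines the number of users needed to learn it privately?*

The answer is a condition like the one in Hall's marriage theorem. A user who takes $K_E$ steps in a set $E$ of transitions supplies $\min\{\alpha^2K_E,\varepsilon\alpha\sqrt{K_E},\varepsilon\}$ units to $E$. Up to logarithms, the chain can be learned exactly when every set $E$ receives $|E|$ units in expectation.

| Setting | Previous work | This paper |
|---|---|---|
| $\varepsilon$-DP, a given chain, relative error | none | $\widetilde\Theta(\Gamma)$ (Theorem 1) |
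| $\varepsilon$-DP, a given chain, row-wise $\ell_1$ error | none | $\widetilde\Theta(\Gamma_1)$ (Theorem 2) |
| $(\varepsilon,\delta)$-DP, a given chain, relative error | none | $\widetilde O(\overline\Gamma{}^\circ)$ in polynomial time, $\Omega(\Gamma^\circ)$ (Theorem 3) |
| $\varepsilon$-DP, worst case given $\pi_{\min},\gamma_{ps}$ | $\sqrt S$ gap for long trajectories | tight for short and long trajectories (Theorem 4) |

*Table 1: User complexity. The theorems state the conditions for each lower bound.*

**Our contributions.**

- **Every chain under pure DP.** One estimator, given no information about the chain, matches a lower bound that holds in an $O(\alpha)$-neighborhood of the chain.
- **Row-wise $\ell_1$ error.** The same holds for the loss of [GGU26], up to a constant factor in accuracy. The estimator also adapts to the shape of each row.
- **Approximate DP in polynomial time.** Allowing $\delta>0$ removes the cap $\varepsilon$ from the formula, as long as no user can learn a transition alone. When $\alpha\le T^{-1/2}$, this efficient estimator is instance optimal and $\delta$ saves at most logarithmic factors.
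- **Minimax rates.** The pure-DP lower bound of [GGU26] is tight. For short trajectories, new terms couple privacy with the mixing time.

### 1.1 Overview of techniques

**Stopped tests and sparse correction.** We cannot reweight a trajectory after seeing it, because this biases its transitions. We therefore test each signed set of edges with a random walk that stops at a barrier of height about $\varepsilon$. Stopping bounds the sensitivity and preserves the sign of the drift. At the right step size, the drift is the supply to $E$.

One exponential mechanism built from these tests would get only most entries right. We run logarithmically many, over sparser and sparser corrections, and each halves the number of wrong entries.

**Efficient estimation.** Users spend a decaying weight on the edges that are still unresolved. The number of such edges need not fall quickly. However, a Cauchy–Schwarz inequality shows that their total supply halves in each round.

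**Lower bounds.** We perturb the given chain on $E$ and stop the likelihood ratio before it moves far from one. A martingale inequality then bounds the information in a trajectory by the law of $K_E$ under the unperturbed chain. For pure DP, this means we never have to control how the perturbation changes the chain's long-run behavior.

### 1.2 Related Work

Without privacy, Wolfer and Kontorovich [WK21] gave nearly matching worst-case bounds for one trajectory, and Chan, Ding and Li [CDL21] replaced mixing parameters by the $k$-cover time. The quantity $\Gamma$ plays the corresponding role under user-level privacy. Bensimon, Kontorovich and Wolfer [BKW26] avoid mixing by using a Rényi divergence rate as the loss.

For users with i.i.d. samples from one discrete distribution, near-optimal rates appear in [LSY+20, NME22, GKK+23], and [KMM+26] attains the pure-DP rate efficiently. Cummings et al. [CFMT22] treat one-dimensional means with unequal sample sizes. Our notion of instance optimality is the local minimax notion of [AD20, FMST24].

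We use several known ideas:

- scoring candidates by tests [BKSW19, GKK+23];
- iterative correction for $\ell_\infty$ error [SU16, GKM21];
- the quadratic-to-linear form of private information [CKM+19];
- packing [ASZ21] and fingerprinting [KLSU19, CWZ23];
- successive refinement [BDKU20] and reusing the budget of resolved items [SDH23];
- descent along a prefix tree [BNST17].

### 1.3 Preliminaries

Users hold independent trajectories $X_0,\dots,X_T$ of a chain $P$ on $[S]$, with $X_0\sim\mu$. An algorithm is $(\varepsilon,\delta)$-DP if, whenever two inputs differ in one trajectory, the probabilities $p,p'$ of any output event satisfy $p\le e^\varepsilon p'+\delta$. The case $\delta=0$ is $\varepsilon$-DP.

Throughout, $S\ge2$ and $\alpha,\varepsilon,f\in(0,1]$. We put $L=\ln(8SNT/(\alpha f))$. The letters $c,C$ denote universal positive constants.

An *edge* is a pair $e=(i,j)$, and $e_t=(X_{t-1},X_t)$. We write $K_E(t)=\#\{s\le t:e_s\in E\}$ and $K_E=K_E(T)$. The two losses are
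$$
d(P,Q)=\max_e|\ln (P_e/Q_e)|,\qquad \rho(P,Q)=\max_i\|P_{(i,\cdot)}-Q_{(i,\cdot)}\|_1,
$$
with $0/0=1$. An estimator is *$\alpha$-accurate on* a set of chains if, for each of them started from $\mu$, its loss is at most $\alpha$ with probability at least $3/4$.

Define
$$
\psi(v)=\min\{v,\varepsilon\sqrt v,\varepsilon\},\qquad \psi^\circ(v)=\min\{v,\varepsilon\sqrt v\}.
$$
Both functions are concave and nondecreasing. Multiplying the argument by $\lambda\ge1$ therefore multiplies the value by at most $\lambda$.

## 2 Learning Every Chain under Pure User-Level Privacy

Suppressing the dependence on $\mu,T,\varepsilon$, let
$$
\Gamma(P,\alpha)=\max_{\emptyset\ne E\subseteq\operatorname{supp}P}\frac{|E|}{\mathbb E\,\psi(\alpha^2K_E)}.
$$

**Theorem 1.**

(a) *There is an $\varepsilon$-DP estimator, depending only on $S,T,N,\alpha,\varepsilon,f$, with the following guarantee. For every $P$ and $\mu$ with $N\ge CL^4\,\Gamma(P,\alpha)$, it satisfies $d(\widehat P,P)\le\alpha$ with probability at least $1-f$.*

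(b) *Let $\alpha\le1/128$, and let $P$ have no deterministic row. Every $\varepsilon$-DP estimator that is $\alpha$-accurate in $d$ on $\{Q:d(Q,P)\le64\alpha\}$ needs $N\ge c\,\Gamma(P,\alpha)$.*

*Proof sketch.* There are $e^{O(sL)}$ tests involving $s$ edges, and $e^{O(sL)}$ ways to change $2s$ entries. The condition on $N$ gives every set of $s$ wrong entries a test strong enough to overcome both counts. For (b), a maximizing set $E$ yields $2^{\Omega(|E|)}$ nearby chains, and each user contributes $O(\mathbb E\psi(\alpha^2K_E))$ towards telling them apart. The full proof is in Appendix B. ∎

The denominator of $\Gamma$ is submodular in $E$ and can be evaluated by dynamic programming. Hence $\Gamma$ is computable in polynomial time by submodular minimization.

**Mixing can be irrelevant.** Consider simple random walk, started in stationarity, on any graph with $D$ directed edges and minimum degree at least two. Concavity gives $\psi(\alpha^2K_E)\ge(K_E/T)\psi(\alpha^2T)$, with equality when $E$ contains all edges. Since $\mathbb EK_E=T|E|/D$,
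$$
\Gamma=\max\Big\{\frac D{\alpha^2T},\ \frac D{\alpha\varepsilon\sqrt T},\ \frac D\varepsilon\Big\}.
$$
A cycle is thus exactly as easy as an expander with the same number of edges.

**Visit counts of single states do not suffice.** The *double* of a chain attaches a fresh fair sign to the state at every time. It has no deterministic row, and its $\Gamma$ is the same up to constants (see Appendix D.2).

Take $n$ rare states, $T=n+1$ and $p\le1/(2n)$. In one chain, a user runs through all the rare states with probability $p$ and then enters a sink. In another, a user visits at most one of them before the sink, each with probability $p$. Every rare state has the same visit law in both chains. For constant $\alpha$ and $\varepsilon$, their doubles have $\Gamma\asymp n/p$ and $\Gamma\asymp1/p$ respectively.

## 3 Learning Every Chain in Row-Wise $\ell_1$ Error

Under $\rho$, light entries may be ignored, so the shape of a row matters. Let $n_i(m)\ge1$ be the largest $n$ such that row $i$ contains $n$ disjoint sets of edges, each of probability at least $m/n$.

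For a set $A$ of states, let $K_A^{(m)}$ count the departures from $A$, each retained independently with probability $m$. For $\alpha\le1/128$, put
$$
\Gamma_1(P,\alpha)=\sup_{\alpha\le m\le1/128}\ \max_{\emptyset\ne A\subseteq[S]}\ \frac{\sum_{i\in A}n_i(m)}{\mathbb E\,\psi\big((\alpha/m)^2K_A^{(m)}\big)}.
$$

**Theorem 2.**

(a) *There is an $\varepsilon$-DP estimator, depending only on $S,T,N,\alpha,\varepsilon,f$, with the following guarantee. For every $P$ and $\mu$ with $N\ge CL^{13}\,\Gamma_1(P,\alpha/128)$, it satisfies $\rho(\widehat P,P)\le\alpha$ with probability at least $1-f$.*

(b) *Let $\alpha\le c$, and let all entries of $P$ be at most $0.99$. Every $\varepsilon$-DP estimator that is $\alpha$-accurate in $\rho$ on $\{Q:\rho(Q,P)\le48\alpha\}$ needs $N\ge c\,\Gamma_1(P,192\alpha)$.*

So the estimator reaches error $O(\alpha)$ using, up to logarithms, no more users than any estimator tailored to the neighborhood of $P$ needs for error $\alpha$.

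*Proof sketch.* We refine each row along a binary tree, heaviest nodes first, and learn the branching probabilities with Theorem 1. The nodes still waiting to be split certify that $n_i(m)$ is large, which pays for each refinement. The full proof is in Appendix C. ∎

## 4 Efficient Learning under Approximate User-Level Privacy

Define
$$
\Gamma^\circ(P,\alpha)=\max_E\frac{|E|}{\mathbb E\,\psi^\circ(\alpha^2K_E)},\qquad
\overline\Gamma{}^\circ(P,\alpha)=\max_E\frac{|E|}{\mathbb E\,\psi^\circ\big(\sum_{e\in E}\min\{1,\alpha^2K_e\}\big)},
$$
again over nonempty $E\subseteq\operatorname{supp}P$. These agree up to constants if no user traverses an edge more than $O(\alpha^{-2})$ times. If $\alpha^2T\le1$, both equal $\Gamma$.

**Theorem 3.**

(a) *For $0<\delta<1$, there is a polynomial-time $(\varepsilon,\delta)$-DP estimator with the following guarantee. For every $P$ and $\mu$ with $N\ge CL^4\sqrt{\ln(2/\delta)}\;\overline\Gamma{}^\circ(P,\alpha)$, it satisfies $d(\widehat P,P)\le\alpha$ with probability at least $1-f$.*

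(b) *Let $\alpha\le1/128$ and $\delta\le\varepsilon/S$. Suppose either that $(P,\mu)$ is the double of an arbitrary chain, or that $P$ has no deterministic row and $\alpha^2T\le1$. Every $(\varepsilon,\delta)$-DP estimator that is $\alpha$-accurate in $d$ on $\{Q:d(Q,P)\le64\alpha\}$ needs $N\ge c\,\Gamma^\circ(P,\alpha)$.*

*Proof sketch.* A user gives weight of order $j^{-1/2}$ to the $j$th step along an unresolved edge. These weights are predictable and have a logarithmic sum of squares, so the centered counts have small Euclidean norm. We release them with Gaussian noise and retire the edges that received enough weight.

For (b), we split each user's score at a stopping time. The first part is bounded by its variance and the second by privacy. The full proof is in Appendix D. ∎

## 5 Minimax Rates for Short and Long Trajectories

Let $\mathcal C(S,\pi_{\min},\gamma_{ps})$ be the class of ergodic chains with the two lower bounds described in the introduction. Put
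$$
t_*=\min\{T,1/\gamma_{ps}\},\qquad m_T=S\pi_{\min}T+t_*.
$$

**Theorem 4.** *Let $S\ge4$, $\pi_{\min}\le1/(3S)$, $\gamma_{ps}\le1/4$ and $\alpha\le1/256$. Consider either of the following settings:*

1. *$T\ge1$, and $\mu$ is entrywise at least half the stationary distribution;*
2. *$T\ge CL/\gamma_{ps}$, and each user has an arbitrary initial distribution.*

*The number of users needed for $\rho$-error $\alpha$ over $\mathcal C(S,\pi_{\min},\gamma_{ps})$ under $\varepsilon$-DP is*
$$
\widetilde\Theta\Big(\frac S{\pi_{\min}T\alpha^2}+\frac{S\sqrt{m_T}}{\pi_{\min}T\alpha\varepsilon}+\frac{S\,m_T}{\pi_{\min}T\varepsilon}\Big).
$$
*Under $(\varepsilon,\delta)$-DP with $0<\delta\le\varepsilon/S$, the first two terms are necessary. They suffice, up to logarithms, whenever $\pi_{\min}T+t_*\le S/\alpha^2$.*

The proof is in Appendix E. For $T\ge1/(S\gamma_{ps}\pi_{\min})$ the pure-DP rate becomes
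$$
\frac S{\pi_{\min}T\alpha^2}+\frac{S^{3/2}}{\alpha\varepsilon\sqrt{\pi_{\min}T}}+\frac{S^2}\varepsilon .
$$
This matches the lower bound of [GGU26], and it is attained on trajectories $S$ times shorter than their reduction requires. Appendix E also closes their $\sqrt d$ gap for product distributions.

## 6 Conclusion and Open Problems

The cost of pure user-level privacy for a Markov chain is determined by the visit counts of sets of transitions. Two questions remain.

- **Efficiency under pure DP.** The estimators in Theorems 1 and 2 take exponential time. Can $\widetilde O(\Gamma)$ be attained in polynomial time?
- **Approximate DP with very informative users.** When one user can learn an edge alone, $\Gamma^\circ$ and $\overline\Gamma{}^\circ$ may differ. We do not determine the complexity in that regime.

# Appendix

## A Definitions and Auxiliary Results

**Sources.** We prove Theorems 1(a) and 3(a) in a wider model. A *source* has $D$ edges, partitioned into contexts, and $P$ gives a distribution on the edges of each context. At each time $t\le T$, the past $\mathcal F_{t-1}$ determines whether the source is idle or is in some context. In the latter case, $e_t$ is drawn from that context's distribution, conditionally on $\mathcal F_{t-1}$.

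The rule selecting contexts is arbitrary and unknown. Users are independent copies of the source, and $D$ replaces $S$ in $L$. Let $I_t(e)$ indicate that $e$ belongs to the context at time $t$.

We write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$, and $x\wedge y=\min\{x,y\}$. All stopping times are capped at $T$. A *counting process* $K$ is adapted, starts at zero and has increments in $\{0,1\}$. Its *intensity* is $p_t=\mathbb E_{t-1}[K_t-K_{t-1}]$.

**Lemma 5.** *Let $K$ be a counting process with intensity $p_t$. Let $\varphi$ be concave and nondecreasing with $\varphi(0)=0$. Put $\tilde\varphi(x)=\min\{\varphi(x),x\varphi(1)\}$, which is concave and agrees with $\varphi$ at $0$ and on $[1,\infty)$.*

(i) *If $J=\sum_tj_t$ with adapted $j_t\ge0$ and $\mathbb E_{t-1}j_t\le p_t$, then $\mathbb E\tilde\varphi(J)\le3\,\mathbb E\varphi(K_T)$.*

(ii) *Let $\Phi$ be even and convex, with $\Phi(0)=0$, $\Phi(2z)\le4\Phi(z)$ and $\Phi(\sqrt x)\le\varphi(x)$. If $M$ is a martingale started at zero with $|\Delta M_t|\le1$ and $\mathbb E_{t-1}|\Delta M_t|\le p_t$, then $\mathbb E\Phi(M_T)\le C\,\mathbb E\varphi(K_T)$.*

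*Proof.* (i) The function $\tilde\varphi$ is linear on $[0,1]$, so it is a nonnegative mixture of the functions $x\wedge\ell$ with $\ell\in[1,\infty]$. The case $\ell=\infty$ is immediate. Otherwise let $\tau$ be the first time that $K\ge\ell$. Then
$$
J\wedge\ell\le\sum_{t\le\tau}j_t+\ell\,\mathbf 1\{K_T\ge\ell\}.
$$
The first term has mean at most $\mathbb EK_\tau\le2\mathbb E(K_T\wedge\ell)$. The second has mean at most $\mathbb E(K_T\wedge\ell)$.

(ii) By [BDG72, Theorem 1.1], $\mathbb E\Phi(M_T)\le C\,\mathbb E\Phi\big((\sum_t\Delta M_t^2)^{1/2}\big)$, where $C$ depends only on the doubling constant $4$. With $J=\sum_t|\Delta M_t|$, the square root is at most $J\wedge\sqrt J$. Convexity gives $\Phi(J\wedge\sqrt J)\le\tilde\varphi(J)$. Now apply (i). ∎

## B Proofs of Section 2

### B.1 Proof of Theorem 1(a)

Let $F=\operatorname{supp}P$, and let $x_e=\ln P_e$ for $e\in F$. Since $\mathbb EK_e\le TP_e$ and $\Gamma\le N$, we have $P_e\ge1/(NT)$ on $F$.

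We use the exponential mechanism. If a score changes by at most $\Delta$ when one user is replaced, then sampling with weights $e^{-\text{score}}$ against a fixed base measure is $2\Delta$-DP.

**Step 1: the support.** Let $\lambda=f/(8D)$, and let $n(F')$ count the users who traverse an edge outside $F'$. Sample a set $F'$ with probability proportional to $\lambda^{|F'|}e^{-\varepsilon n(F')/4}$. This is $(\varepsilon/2)$-DP.

For $E=F\setminus F'$,
$$
\mathbb Ee^{-\varepsilon n(F')/4}\le e^{-\varepsilon N\,\mathbb P(K_E\ge1)/5}\le e^{-N|E|/(5\Gamma)}\le\lambda^{2|E|}.
$$
Comparing with the weight of $F$, for which $n(F)=0$, shows that $F'$ is returned with probability at most $\lambda^{|F\triangle F'|}$. The output thus differs from $F$ with probability at most $(1+\lambda)^D-1\le f/4$. We run the remaining steps on the output and analyze them when it equals $F$.

**Step 2: tests.** Set
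$$
R=\lfloor\log_2D\rfloor+1,\qquad\eta=\frac\alpha{8R},\qquad\kappa=\frac\varepsilon{32R},\qquad\mathcal G=\eta\mathbb Z\cap[-\ln(NT)-1,\,1].
$$
A *test* consists of:

- a nonempty set $E\subseteq F$ and signs $\sigma\in\{\pm1\}^E$;
- thresholds $\theta\in\mathcal G^E$ such that the numbers $q_e=\exp(\theta_e)$ sum to at most $2$ in each context;
- a power of two $\ell\in[1,\eta^{-2}]$.

Its size is $|E|$. Put $\beta=\min\{\eta/2,\kappa/\sqrt\ell\}$ and
$$
\xi_t=\sum_{e\in E}\sigma_e\big(\mathbf 1\{e_t=e\}-q_eI_t(e)\big).
$$
Let $\tau$ be the first time that $|\beta\sum_{s\le t}\xi_s|\ge\kappa$, and let $Z=\beta\sum_{t\le\tau}\xi_t$. Since $|\xi_t|\le3$, we have $|Z|\le4\kappa\le1$ on every input. Write $\overline Z$ for the sum of $Z$ over users.

**Lemma 6.** (a) *If $\sigma_e(\theta_e-x_e)\ge\eta$ on $E$, then $\mathbb Ee^Z\le1$.*

(b) *Every pair $(E,\sigma)$ has a test, called its witness, with $\eta\le\sigma_e(x_e-\theta_e)\le2\eta$ on $E$ and $\mathbb Ee^{-Z/4}\le\exp(-c|E|/(\Gamma L^3))$.*

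*Proof.* Let $p_t=\sum_{e\in E}P_eI_t(e)$. Suppose that $\sigma_e(x_e-\theta_e)\ge\eta$ on $E$. Then $\mathbb E_{t-1}\xi_t\ge(1-e^{-\eta})p_t\ge\eta p_t/2$, so
$$
\mathbb E_{t-1}e^{-\beta\xi_t}\le\exp\big(-\beta\,\mathbb E_{t-1}\xi_t+\beta^2p_t\big)\le1.
$$
Optional stopping gives $\mathbb Ee^{-Z}\le1$. Reversing $\sigma$ negates $Z$, which proves (a).

For (b), choose grid points $\theta_e$ as stated. They are admissible because $q_e\le e^{2\eta}P_e\le2P_e$. On $[-1,1]$ we have $e^{-z}\ge1-z+z^2/3$, so $\mathbb Ee^{-Z}\le1$ implies $\mathbb EZ^2\le3\mathbb EZ$. Hence
$$
\mathbb Ee^{-Z/4}\le1-\tfrac14\mathbb EZ+\tfrac1{16}\mathbb EZ^2\le e^{-\mathbb EZ/16}.
$$

It remains to bound $\mathbb EZ$ from below. Let $k=\mathbb EK_E(\tau)=\mathbb E\sum_{t\le\tau}p_t$, so that $\mathbb EZ\ge\beta\eta k/2$. The martingale part of $Z$ has second moment at most $\beta^2k$. Its predictable part is nonnegative, with mean at most $\beta(e^{2\eta}-1)k\le3\beta\eta k$. By Chebyshev's and Markov's inequalities,
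$$
\mathbb P(|Z|\ge\kappa)\le\frac{4\beta^2k}{\kappa^2}+\frac{6\beta\eta k}\kappa\le\frac{10k}\ell .
$$
If $|Z|<\kappa$ then $\tau=T$. Therefore $\mathbb E(K_E\wedge\ell)\le k+\ell\,\mathbb P(|Z|\ge\kappa)\le11k$, and
$$
\mathbb EZ\ge\beta\eta\,\mathbb E(K_E\wedge\ell)/22 .
$$

For an integer $K\ge1$, the largest power of two $\ell\le K\wedge\eta^{-2}$ satisfies
$$
\beta\eta\,(K\wedge\ell)\ge\tfrac14\min\{\eta^2K,\kappa\eta\sqrt K,\kappa\}\ge c\,\psi(\alpha^2K)/R^2 .
$$
There are $O(L)$ choices of $\ell$. One of them therefore gives $\mathbb EZ\ge c\,\mathbb E\psi(\alpha^2K_E)/L^3\ge c|E|/(\Gamma L^3)$. ∎

Let $n_0$ be the number of choices of $\ell$, and let $H=\ln(16D|\mathcal G|n_0/f)=O(L)$. There are at most $e^{sH}$ tests of size $s$, and $\sum_{s\ge1}e^{-sH}\le f/8$.

Since $N\ge CL^4\Gamma$, a witness of size $s$ has $\mathbb Ee^{-\overline Z/4}\le e^{-4sH}$. By Markov's inequality and a union bound, with probability at least $1-f/4$ the following hold for all $s$:

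- **(T1)** Every test of size $s$ with $\sigma_e(\theta_e-x_e)\ge\eta$ on $E$ has $\overline Z\le2sH$.
- **(T2)** Every witness of size $s$ has $\overline Z\ge8sH$.

**Step 3: correction.** Start from any $y^{(0)}\in\mathcal G^F$. In round $r=1,\dots,R$, let $s=2^{R-r}$. The candidates are the vectors $y\in\mathcal G^F$ that differ from $y^{(r-1)}$ in at most $2s$ coordinates. There are at most $e^{2sH}$ of them.

A test of size $s$ *challenges* $y$ if $\sigma_e(\theta_e-y_e)\ge(3r-1)\eta$ on its set $E$. The score of $y$ is the maximum of $0$ and the values $\overline Z$ of all tests that challenge it. Sample $y^{(r)}$ with weights $e^{-\text{score}}$. The sensitivity is $8\kappa$, so the $R$ rounds together are $(\varepsilon/2)$-DP.

We claim that after round $r$, fewer than $2^{R-r}$ coordinates have $|y^{(r)}_e-x_e|>(3r+1)\eta$. This holds for $r=0$ because $2^R>D$.

Suppose it holds for $r-1$. Replacing the offending coordinates by the grid points nearest to $x$ gives a candidate $y^*$ with $\|y^*-x\|_\infty\le(3r-2)\eta$. By (T1), its score is at most $2sH$.

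Now let a candidate $y$ have error above $(3r+1)\eta$ on a set $E$ of size $s$. With $\sigma_e=\operatorname{sign}(x_e-y_e)$, the witness of $(E,\sigma)$ challenges $y$. By (T2), the score of $y$ is at least $8sH$. Such a candidate is therefore selected with probability at most $e^{2sH}e^{-8sH}e^{2sH}\le e^{-sH}$.

Summing over rounds, the claim fails with probability at most $f/8$. At $r=R$ it gives $\|y^{(R)}-x\|_\infty\le4R\eta=\alpha/2$. Exponentiating and normalizing each context gives $d(\widehat P,P)\le\alpha$. The total failure probability is below $f$. ∎

### B.2 A general lower bound

A *perturbation* of $P$ is a list of matrices $\Delta_1,\dots,\Delta_n$ such that:

- each $\Delta_b$ is supported on one row and sums to zero;
- $\sum_b|\Delta_b(e)|\le P_e$ for every edge $e$.

For $0<a\le1/4$ and $v\in[-1,1]^n$, let $P^v=P+a\sum_bv_b\Delta_b$, started from the same $\mu$. An algorithm *decodes* if, under every $P^v$, it returns $\hat v\in[-1,1]^n$ with $\|\hat v-v\|_1\le n/16$ with probability at least $3/4$.

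**Proposition 7.** *Let $K$ be a counting process for the chain $P$, possibly using independent coins. Suppose its intensity at a departure from $i$ is at least $\frac12\sum_{b\text{ in row }i}\|\Delta_b\|_1$. If an $\varepsilon$-DP algorithm decodes, then $N\,\mathbb E\psi(a^2K_T)\ge cn$.*

*Proof.* Expectations without a subscript are under $P$. Let
$$
\Phi(z)=\sup_{|u|\le\varepsilon}(zu-u^2/4).
$$
This function is even, convex and $\varepsilon$-Lipschitz. It satisfies $\Phi(2z)\le4\Phi(z)$ and $\Phi(z)\le\psi^\circ(z^2)$. Fix $v$, let $\Lambda_t=\prod_{s\le t}P^v_{e_s}/P_{e_s}$, and put $h_v=\mathbb E\Phi(\Lambda_T-1)$.

*Information in one trajectory.* Each factor of $\Lambda$ has the form $1+\zeta_t$, with $|\zeta_t|\le a$, $\mathbb E_{t-1}\zeta_t=0$ and $\mathbb E_{t-1}|\zeta_t|\le2ap_t$.

For an integer $\ell\ge1$, let $\tau$ be the first time that $|\Lambda_t-1|\ge1/2$ or $K_t=\ell$. Then $\Lambda_\tau\le2$. Lemma 5(ii) applies to $(\Lambda_{t\wedge\tau}-1)/(3a)$ and $K_{t\wedge\tau}$. It gives
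$$
\mathbb E(\Lambda_\tau-1)^2\le Ca^2\,\mathbb E(K_T\wedge\ell),\qquad\mathbb E\Phi(\Lambda_\tau-1)\le C\,\mathbb E\psi^\circ\big(a^2(K_T\wedge\ell)\big).\tag{1}
$$

Take $\ell=\lceil a^{-2}\rceil$. The second bound is then at most $C\,\mathbb E\psi(a^2K_T)$. The first bound and Markov's inequality give $\mathbb P(\tau<T)\le C\,\mathbb E(1\wedge a^2K_T)$. Also,
$$
\mathbb E|\Lambda_T-\Lambda_\tau|\le2\,\mathbb E[\Lambda_\tau\mathbf 1\{\tau<T\}]\le4\,\mathbb P(\tau<T).
$$
Since $\Phi$ is $\varepsilon$-Lipschitz and $\varepsilon(1\wedge x)\le\psi(x)$, we obtain
$$
h_v\le C\,\mathbb E\psi(a^2K_T).\tag{2}
$$

*Tensorization.* Let $\phi>0$ be a function of one trajectory with $\sup\phi\le e^{\varepsilon/2}\inf\phi$. Put $u=\phi/\mathbb E\phi-1$, so that $|u|\le\varepsilon$ and $\mathbb Eu=0$. Then
$$
\mathbb E_v[1+u]=1+\mathbb E[(\Lambda_T-1)u]\le1+\tfrac14\mathbb Eu^2+h_v\le e^{h_v}(1+\mathbb Eu^2)^{1/2}.
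$$
That is, $\mathbb E_v\phi\le e^{h_v}(\mathbb E\phi^2)^{1/2}$.

Let $g_v$ be the probability, given the dataset, that $\|\hat v-v\|_1\le n/16$. Replacing a user changes $g_v$ by a factor of at most $e^\varepsilon$. The same is true after averaging some users under $P$. Apply the last inequality to the square roots of these averages, one user at a time. This gives
$$
\tfrac34\le\mathbb E_v\sqrt{g_v}\le e^{Nh_v}(\mathbb Eg_v)^{1/2}.
$$

*Packing.* On every dataset, $\sum_{v\in\{\pm1\}^n}g_v\le\sum_{j\le n/16}\binom nj$. This sum is at most $e^{n/4}$, and it equals $1$ when $n<16$. Squaring the previous display and summing over $v\in\{\pm1\}^n$ gives $2N\max_vh_v\ge n/10$ in both cases. Now use (2). ∎

### B.3 Proof of Theorem 1(b)

Call a perturbation *edgewise on $E$* if it is indexed by the edges $b\in E$, with $\Delta_b(b)=P_b$ and all other entries of $\Delta_b$ nonpositive. Proposition 7 then applies with $K=K_E$.

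For such a perturbation, take $a=32\alpha$. Then $d(P^v,P)\le64\alpha$. If $d(\widehat P,P^v)\le\alpha$, the number $(\widehat P_b/P_b-1)/a$ is within $2\alpha/a=1/16$ of $v_b$. So an accurate estimator decodes, after clipping to $[-1,1]$.

Let $E_0$ attain the maximum in $\Gamma$. We build $E$ row by row.

- If the row has $r\ge2$ edges in $E_0$, keep the $\lfloor r/2\rfloor$ lightest of them.
- If it has exactly one, keep the lightest positive edge of the row.

Then $|E|\ge|E_0|/3$. In each row, the mass of $E$ is at most $1/2$ and at most the mass of $E_0$.

Let $\Delta_b$ add $P_b$ at $b$ and remove this mass proportionally from the row's edges outside $E$. This is an edgewise perturbation. By Lemma 5(i), $\mathbb E\psi(a^2K_E)\le3\,\mathbb E\psi(a^2K_{E_0})$. Proposition 7 now gives $N\ge c\,\Gamma(P,\alpha)$. ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 2(a)

**The estimator.** Place the edges of each row at the leaves of a binary tree of depth $h=\lceil\log_2S\rceil$, padding with zero-probability leaves. Let $P(\nu)$ be the mass below a node $\nu$.

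We maintain *live* internal nodes with estimated masses $\hat p_\nu$. Initially only the roots are live, with $\hat p=1$. A row is *active* while its live nodes have total estimated mass above $\alpha/8$.

The phases are the pairs $(l,j)$ with $0\le l\le\lceil\log_2(4S/\alpha)\rceil$ and $0\le j<h$, in lexicographic order. Let $\Pi=O(L^2)$ be their number, and put $\alpha'=\alpha/(20h\Pi)$. Phase $(l,j)$ has three steps.

1. For each active row $i$, let $\mathcal B_i$ be its live nodes of depth $j$ with $\hat p_\nu>2^{-l-1}$. Let $m_i$ be the least power of two that is at least $\max\{\alpha,\sum_{\nu\in\mathcal B_i}\hat p_\nu\}$.
2. For each value $m$ of the $m_i$, use a fresh batch of users. Estimate the branching probabilities of all nodes in $\bigcup_{i:m_i=m}\mathcal B_i$ to additive error $a=\alpha'/m$.
3. Replace each such node by its children, multiplying $\hat p_\nu$ by the estimated branching probabilities. Discard a child whose estimated branching probability is below $4ha$.

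Finally, output the masses of the retained leaves, normalized in each row.

Step 2 uses Theorem 1(a) on the following source. The context at time $t$ is the listed node containing $e_t$, and the source is idle if there is none. The reported edge is the child containing $e_t$, replaced by a uniformly random child with probability $1/2$.

A branching probability $s$ thus becomes $1/4+s/2$, so $d$-accuracy $a/4$ suffices. The $O(L^3)$ batches are disjoint, so the whole estimator is $\varepsilon$-DP.

**Accuracy.** Suppose all calls succeed. A retained branching probability has logarithmic error at most $1/(2h)$. Hence every retained $\hat p_\nu$ is within a factor $2$ of $P(\nu)$.

During level $l$, all live nodes in active rows have $\hat p_\nu\le2^{-l}$. After level $l$, they have $\hat p_\nu\le2^{-l-1}$. A row has at most $S$ live nodes, so no row is active at the end.

Fix a row $i$. Let $Q$ use the estimated branching probabilities at the split nodes and the true ones elsewhere. Changing one depth at a time gives
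$$
\|Q-P_{(i,\cdot)}\|_1\le2\sum_{\nu\text{ split}}\hat p_\nu a_\nu\le2\alpha'\Pi,
$$
where $a_\nu$ is the accuracy used at $\nu$. The $Q$-mass of discarded and live nodes is at most $4h\alpha'\Pi+\alpha/8$. Removing it and normalizing costs at most twice that amount. The total error is at most $\alpha$.

**Number of users.** Fix a call, and assume the earlier calls succeeded. Put $w=2^{1-l}$, $m'=m/128$ and $n_i=n_i(m')$.

In a participating row, each live node has true mass at most $w$, and together they have true mass at least $m/32$. Greedy grouping produces $\lfloor m/(64w)\rfloor$ disjoint sets of mass at least $w$. If this number is positive, it is at least $m'/w$. Otherwise $m'/w<1$. In both cases,
$$
n_i\ge m'/w,\qquad|\mathcal B_i|\le4m/w\le512\,n_i .
$$

Let $E$ be a set of edges of the source. Let $\lambda_i\in[0,1]$ be the number of nodes of $\mathcal B_i$ that $E$ meets, divided by $512n_i$. Each such node has true mass at least $w/8$, and each reported child has conditional probability at least $1/4$. So, in the filtration of the original chain, $K_E$ has intensity at least $16\lambda_in_iw\ge\lambda_im'$ at a departure from $i$.

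Let $A_u=\{i:\lambda_i>u\}$ and $J=\int_0^1K^{(m')}_{A_u}\,du$, using the same coins for all $u$. At a departure from $i$, the increment of $J$ has conditional mean $\lambda_im'$. For $\varphi(x)=\psi((\alpha/m)^2x)$, Lemma 5(i) and Jensen's inequality give
$$
3\,\mathbb E\varphi(K_E)\ge\int_0^1\mathbb E\varphi\big(K_{A_u}^{(m')}\big)\,du\ge\frac{\sum_i\lambda_in_i}{\Gamma_1(P,\alpha/128)}\ge\frac{|E|}{1024\,\Gamma_1(P,\alpha/128)}.
$$

Passing from accuracy $\alpha/m$ to $a/4$ costs a factor $(4\alpha/\alpha')^2=O(L^6)$. By Theorem 1(a), a batch of $CL^{10}\,\Gamma_1(P,\alpha/128)$ users has failure probability $f/O(L^3)$. Summing over the batches completes the proof. ∎

### C.2 Proof of Theorem 2(b)

Fix $A$ and $m\in[192\alpha,1/128]$. No entry exceeds $0.99$, so each row splits into two sets of mass at least $0.01$. Hence $n_i=n_i(m)\ge2$.

For each $i\in A$, arrange the $n_i$ sets from the definition of $n_i(m)$ into $\lfloor n_i/2\rfloor\ge n_i/3$ disjoint pairs. For a pair $b=(B,B')$, let $\Delta_b$ move mass $m/n_i$ from $B'$ to $B$, proportionally to $P$ within each set.

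Take $a=48\alpha/m\le1/4$. Then $\rho(P^v,P)\le48\alpha$. Decode by clipping $(\widehat P(B)-P(B))\,n_i/(am)$. If $\rho(\widehat P,P^v)\le\alpha$, the total decoding error in row $i$ is at most $\alpha n_i/(am)=n_i/48$, as required.

Proposition 7 applies with $K=K_A^{(m)}$. Taking the supremum over $A$ and $m$ gives $N\ge c\,\Gamma_1(P,192\alpha)$. ∎

## D Proofs of Section 4

### D.1 Proof of Theorem 3(a)

Write $\overline\Gamma=\overline\Gamma{}^\circ(P,\alpha)$ and $g(v)=\min\{1,\varepsilon/\sqrt v\}$, so that $\psi^\circ(v)=vg(v)$. As before, $P_e\ge1/(NT)$ on the support.

The subroutine **Sweep** takes a power of two $a\in[\alpha/8,1]$, a list of edges, and a guess $q_e\ge0$ for each listed edge. Define $r_e=1-q_e/P_e$, with $r_e=1$ whenever $q_e=0$. Set
$$
B_0=\frac\varepsilon a\sqrt{1+\ln T},\qquad B=C_1LB_0,\qquad\Theta=\frac{C_2L^2\sqrt{\ln(2/\delta)}}{a^2},
$$
where $C_1$, and then $C_2$, are sufficiently large constants.

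Sweep runs for $\lceil\log_2(64DN)\rceil+1$ rounds, each on $n$ fresh users. Let $E$ be the set of listed edges not yet retired. One round proceeds as follows.

1. For each user, let $\chi_t(e)$ indicate that $e\in E$ and $K_e(t-1)<a^{-2}$. Step $t$ is *counted* if $\chi_t(e_t)=1$. If $j$ steps were counted before time $t$, put $\omega_t=g(a^2(j+1))$.
2. Each user forms
$$
U_e=\sum_t\omega_t\chi_t(e)\mathbf 1\{e_t=e\},\qquad Y_e=U_e-q_e\sum_t\omega_t\chi_t(e)I_t(e).
$$
3. Clip each vector $(aU,Y)$ to Euclidean norm $B$ and sum over users. Add independent Gaussian noise of standard deviation $2B\sqrt{2\ln(2/\delta)}/\varepsilon$ to each coordinate. Call the result $(a\widehat U,\widehat Y)$.
4. Retire each $e\in E$ with $\widehat U_e\ge\Theta$, recording $\hat r_e=\widehat Y_e/\widehat U_e$.

Every user enters only one Gaussian mechanism, so any sequence of sweeps is $(\varepsilon,\delta)$-DP.

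**Lemma 8.** *Suppose that $|r_e|\le a$ for all listed edges and that $n\ge512a^2\Theta\overline\Gamma$. Except with probability $f/(CL)$, Sweep retires exactly the listed edges with $P_e>0$, and each has $|\hat r_e-r_e|\le a/16$.*

*Proof.* Each bad event below has probability at most $e^{-C'L}$, where $C'$ can be made as large as we wish. We may therefore take a union bound over users, edges and rounds.

*No clipping occurs.* Let $M_e=\sum_t\omega_t\chi_t(e)(\mathbf 1\{e_t=e\}-P_eI_t(e))$. Then
$$
Y_e=r_eU_e+(1-r_e)M_e.\tag{3}
$$
The squared weights of the counted steps sum to at most $B_0^2$. Each edge is counted at most $a^{-2}$ times, so $a\|U\|_2\le B_0$.

The vector martingale with terminal value $M$ has increments of norm at most $2B_0$. After any stopping time, its remaining conditional second moment is at most $B_0^2$. By Doob's inequality, it then moves a further distance $2B_0$ with conditional probability at most $1/4$. Iterating gives $\mathbb P(\|M\|_2>4kB_0)\le4^{-k}$. By (3), with high probability no user is clipped.

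*Retired edges are accurate.* Use bars for sums over the batch. The noise satisfies
$$
|\widehat U_e-\overline U_e|\le\Theta/1000,\qquad|\widehat Y_e-\overline Y_e|\le a\Theta/1000 .
$$
In particular, no edge with $P_e=0$ is retired.

The compensator of $\overline U_e$ is $\overline U_e-\overline M_e$, and $\omega_t\le1$. For $\lambda=a/1000$, it follows that
$$
\mathbb E\exp\big(\pm\lambda\overline M_e-\lambda^2(\overline U_e-\overline M_e)\big)\le1.
$$
So with high probability $|\overline M_e|\le\lambda(\overline U_e+|\overline M_e|)+C'L/\lambda$. This gives $|\overline M_e|\le a(\overline U_e+\Theta)/500$. If $\widehat U_e\ge\Theta$, then (3) yields $|\widehat Y_e-r_e\widehat U_e|\le a\widehat U_e/16$.

*All positive edges are retired.* For a fresh user, let $V_E=\sum_{e\in E}(1\wedge a^2K_e)$, and put $w(E)=\mathbb E\psi^\circ(V_E)$. On subsets of the support, $w(E)\ge|E|/(64\overline\Gamma)$.

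Since $0\le U_e\le a^{-2}$, a Chernoff bound shows that every edge with $n\,\mathbb EU_e\ge4\Theta$ is retired. Let $E'$ be the set of positive edges that survive the round. Every counted step has weight at least $g(V_E)$. Treating $E$ and $E'$ as fixed sets, we obtain
$$
\mathbb E[V_{E'}\,g(V_E)]\le a^2\sum_{e\in E'}\mathbb EU_e\le\frac{4a^2\Theta|E'|}n\le\frac{w(E')}2 .
$$

The function $\psi^\circ(v)^2/v=v\wedge\varepsilon^2$ is nondecreasing. Hence $\psi^\circ(V_{E'})^2\le V_{E'}\,g(V_E)\,\psi^\circ(V_E)$ pointwise. By Cauchy–Schwarz,
$$
w(E')^2\le\mathbb E[V_{E'}\,g(V_E)]\;w(E)\le\tfrac12w(E')\,w(E).
$$
Thus $w$ halves in each round. It starts at most $D$, and it is at least $1/(64N)$ while a positive edge remains. This proves the lemma. ∎

**The estimator.** First run Sweep on all edges with $a=1$ and $q=0$. The retired edges form the support, which is the list for all later sweeps. Set $q_e=1/(NT)$ on it.

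Next, repeat the following $\lceil\log_2(NT)\rceil$ times: run Sweep with $a=1$, and double $q_e$ whenever $1-\hat r_e<5/8$. The ratio $q_e/P_e$ never exceeds $11/8$. It is at least $9/16$ if a doubling is ever skipped, and at least $1$ if none is. So at the end, $|r_e|\le1/2$.

Finally, for $a=1/2,1/4,\dots$ while $a\ge\alpha/8$, run Sweep and replace $q_e$ by $q_e/(1-\hat r_e)$. Each time, the new residual is at most $(a/16)/(15/32)\le a/2$ in absolute value. We end with $|r_e|\le\alpha/8$, and normalizing gives $d(\widehat P,P)\le\alpha$.

There are $O(L^2)$ batches, each needing $O(L^2\sqrt{\ln(2/\delta)}\,\overline\Gamma)$ users. All operations take polynomial time. ∎

### D.2 Proof of Theorem 3(b)

We use the following consequence of $(\varepsilon,\delta)$-DP; see [KLSU19], and the auxiliary lemmas of [GGU26] for a proof in this form. If $O,O'$ are the outputs on neighboring inputs and $\phi$ is bounded, then
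$$
\mathbb E\phi(O)\le\mathbb E\phi(O')+2\varepsilon\,\mathbb E|\phi(O')|+2\delta\sup|\phi|.\tag{4}
$$

**Proposition 9.** *Consider an edgewise perturbation on $E$, with $n=|E|$ and $\delta\le\varepsilon/\sqrt n$. If an $(\varepsilon,\delta)$-DP algorithm decodes, then $Nw\ge cn$, where $w=\sup_v\mathbb E_v\psi^\circ(a^2K_E)$.*

*Proof.* Draw $v$ uniformly from $[-1,1]^n$. The score of one trajectory has coordinates $s_b=\sum_ta\Delta_b(e_t)/P^v_{e_t}$. Let $s^{(u)}$ be the score of user $u$, and put $z_b=(1-v_b^2)\hat v_b$. Integration by parts gives
$$
\mathbb E\Big\langle z,\sum_us^{(u)}\Big\rangle=2\,\mathbb E\langle v,\hat v\rangle\ge2\Big(\frac34\cdot\frac n3-\frac n{16}-\frac14\cdot\frac n2\Big)=\frac n8.\tag{5}
$$
Here we used $\langle v,\hat v\rangle\ge\|v\|_2^2-n/16$ on success and $\langle v,\hat v\rangle\ge-\|v\|_1$ on failure.

Let $k=\lfloor\varepsilon^2/a^2\rfloor$. Split the score as $s=s'+s''$ at the first time $t\ge0$ with $K_E(t)=k$. Both parts have mean zero. The two parts contain $K'=K_E\wedge k$ and $K''=(K_E-k)_+$ steps in $E$, and
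$$
a^2K'\le\psi^\circ(a^2K_E),\qquad\varepsilon a\sqrt{K''}\le\psi^\circ(a^2K_E).
$$

Fix $y\in[-1,1]^n$. Under $P^v$, the increments of $\langle y,s\rangle/(3a)$ are bounded by $1$. Their conditional absolute mean is at most the intensity of $K_{\operatorname{supp}y}$. Apply Lemma 5(ii) to each part, with $\Phi(z)=z^2$ and $\Phi(z)=|z|$ respectively. This gives
$$
\mathbb E_v\|s'\|_2^2\le Cw,\qquad\varepsilon\,\mathbb E_v|\langle y,s''\rangle|\le Cw,\qquad\varepsilon\,\mathbb E_v\|s''\|_1\le C\sqrt n\,w .
$$
For the first and third bounds we sum over coordinate vectors $y$, using Cauchy–Schwarz in the third.

By independence and Cauchy–Schwarz, the parts $s'$ contribute at most $\sqrt{CnNw}$ to (5).

For the part $s''$ of user $u$, replace that user by an independent copy. Given $v$, the resulting $z$ is independent of the original $s''$. So (4) bounds this contribution by $Cw+C\delta\sqrt n\,w/\varepsilon\le Cw$. Therefore $n/8\le\sqrt{CnNw}+CNw$, which proves the claim. ∎

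Take $a=32\alpha$, so that accurate estimators decode as in Appendix B.3.

**Doubled chains.** Let $P$ be the double of $P_0$, and let $E_0$ attain $\Gamma^\circ(P_0,\alpha)$. Let $E$ consist of the lifts of $E_0$ that end with the sign $+$. Let $\Delta_b$ take its mass from the corresponding edge ending with $-$.

Under every $P^v$, the unsigned trajectory has law $P_0$, and $K_E\le K_{E_0}$. Proposition 9 gives $N\ge c\,\Gamma^\circ(P_0,\alpha)$.

It remains to compare $P_0$ with $P$. Let $\widetilde E$ be any set of edges of $P$, with projection $E_1$. Then $|\widetilde E|\le4|E_1|$. For concave $\varphi$ with $\varphi(0)=0$, conditioning on the unsigned trajectory gives
$$
\mathbb E\varphi(K_{\widetilde E})\ge\mathbb E\Big[\frac{K_{\widetilde E}}{K_{E_1}}\,\varphi(K_{E_1})\Big]\ge\tfrac14\mathbb E\varphi(K_{E_1}).
$$
Hence $\Gamma^\circ(P,\alpha)\le16\,\Gamma^\circ(P_0,\alpha)$, as needed. Taking full preimages gives the reverse inequality up to a constant, and both comparisons also hold for $\Gamma$.

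**The case $\alpha^2T\le1$.** Use the sets $E_0,E$ and the perturbation of Appendix B.3. For an integer $1\le\ell\le T$, let $\tau$ be as in (1). Then
$$
K_E\wedge\ell\le K_E(\tau)+\ell\,\mathbf 1\{|\Lambda_\tau-1|\ge1/2\}.
$$
The right side is $\mathcal F_\tau$-measurable, and $\Lambda_\tau\le2$. By (1),
$$
\mathbb E_v(K_E\wedge\ell)\le C(1+a^2\ell)\,\mathbb E(K_E\wedge\ell)\le C\,\mathbb E(K_E\wedge\ell).
$$
On $\{0,\dots,T\}$, the function $\psi^\circ(a^2x)$ is a nonnegative combination of these truncations. With Lemma 5(i), this gives $w\le C\,\mathbb E\psi^\circ(a^2K_{E_0})$. Proposition 9 completes the proof. ∎

## E Proofs of Section 5

We use two results of [Pau15, Section 3] for an ergodic chain with stationary law $\pi$.

- In stationarity, $\operatorname{Var}\sum_{t<T}\phi(X_t)\le4T\operatorname{Var}_\pi(\phi)/\gamma_{ps}$.
- From any start, the total variation distance to $\pi$ is at most $\zeta$ after $C\ln(2/(\zeta\pi_{\min}))/\gamma_{ps}$ steps.

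### E.1 Upper bounds in Theorem 4

It suffices to treat a stationary start. In setting 1, the denominators of $\Gamma$ and $\overline\Gamma{}^\circ$ are at least half their stationary values. In setting 2, discard the first half of each trajectory and couple the rest with a stationary one. The coupling fails with total probability at most $f$, since the assumed number of users gives $\ln(1/\pi_{\min})\le L$.

**Smoothing.** Report each transition with its endpoint replaced by a uniform state with probability $1/2$. This is a source with matrix $P'_{ij}=P_{ij}/2+1/(2S)$.

If $d(\widehat P',P')\le\alpha/8$, then undoing the smoothing and projecting each row onto the simplex in $\ell_1$ gives $\rho$-error at most $\alpha$. It remains to bound $\Gamma$ and $\overline\Gamma{}^\circ$ for this source.

Let $J_E$ count the times $t$ at which a replacement occurs, the reported edge lies in $E$, and an independent coin of bias $\pi_{\min}/\pi(X_{t-1})$ succeeds. Then $J_E\le K_E$ and $\mathbb EJ_E=|E|\pi_{\min}T/(2S)$.

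Given the trajectory, these indicators are independent with means $\phi(X_{t-1})$, where $0\le\phi\le\min\{1/2,|E|/(2S)\}$. Combining the variance bound with the trivial bound $T^2\operatorname{Var}_\pi(\phi)$ gives
$$
\mathbb EJ_E^2\le\mathbb EJ_E\,\big(1+\mathbb EJ_E+4t_*\|\phi\|_\infty\big)\le3m_T\,\mathbb EJ_E.\tag{6}
$$
So the event $J_E>12m_T$ carries at most a quarter of $\mathbb EJ_E$. By concavity, $\mathbb E\psi(\alpha^2K_E)\ge c\,\psi(\alpha^2m_T)\,\mathbb EJ_E/m_T$. Hence
$$
\Gamma\le\frac{C\,S\,m_T}{\pi_{\min}T\,\psi(\alpha^2m_T)}.\tag{7}
$$
This is the claimed pure-DP rate, and Theorem 1(a) applies.

Now suppose that $\pi_{\min}T+t_*\le S/\alpha^2$. The first inequality in (6) gives $\mathbb EJ_e^2\le3\alpha^{-2}\,\mathbb EJ_e$ for each edge. Therefore
$$
J'=\mathbf 1\{J_E\le12m_T\}\sum_{e\in E}J_e\mathbf 1\{J_e\le12\alpha^{-2}\}
$$
has mean at least $\mathbb EJ_E/2$. Also $J'\le12m_T$ and $\sum_{e\in E}(1\wedge\alpha^2K_e)\ge\alpha^2J'/12$. Thus (7) holds for $\overline\Gamma{}^\circ$ with $\psi^\circ$ in place of $\psi$, and Theorem 3(a) applies. ∎

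### E.2 Lower bounds in Theorem 4

Let $A$ be a set of $n=2\lfloor S/4\rfloor$ states. Let $\mu$ give mass $2\pi_{\min}$ to each state of $A$ and spread the rest uniformly on the complement. Then $\mu\ge2\pi_{\min}$ everywhere and $\mu(A)\le S\pi_{\min}$.

Define $P$ as follows. With probability $2\gamma_{ps}$ the next state is drawn from $\mu$. Otherwise it is uniform on whichever of $A$ and $A^c$ contains the current state. This chain has stationary law $\mu$.

Pair the states of $A$. For each $i\in A$ and each pair $(j,j')$, let $\Delta_{(i,j)}$ move mass $P_{ij}$ from $(i,j')$ to $(i,j)$. This is an edgewise perturbation on a set $E$ of size $n^2/2$. Take $a=64\alpha\le1/4$. Since $P_{ij}\ge1/(2n)$ on $E$, a row error of $\alpha$ gives decoding error at most $n/32$ in that row. So an accurate estimator decodes.

**The perturbed chains lie in the class.** The process $\mathbf 1\{X_t\in A\}$ is the same two-state chain for every $v$. Also, the entries of $P^v$ lie between $3/4$ and $5/4$ times those of $P$. It follows that the stationary law $\pi^v$ lies between $\frac34\mu$ and $\frac54\mu$.

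In particular, $\pi^v\ge\pi_{\min}$, $\mu\ge\pi^v/2$, and $P^v_{ij}\ge\gamma_{ps}\pi^v_j$. The last inequality bounds the norm of $P^v$ on mean-zero functions in $L^2(\pi^v)$ by $1-\gamma_{ps}$. So its pseudo-spectral gap is at least $1-(1-\gamma_{ps})^2\ge\gamma_{ps}$.

**Visits.** For every $v$, we have $\mathbb E_vK_E\le S\pi_{\min}T$ and
$$
\mathbb P_v(K_E\ge1)\le\min\{1,\ S\pi_{\min}(1+2\gamma_{ps}T)\}\le4S\pi_{\min}T/m_T .
$$
A concave nondecreasing $\varphi$ with $\varphi(0)=0$ satisfies $\varphi(k)\le\varphi(m_T)(\mathbf 1\{k\ge1\}+k/m_T)$ at integers $k\ge0$. Hence
$$
\mathbb E_v\varphi(K_E)\le5\,\varphi(m_T)\,S\pi_{\min}T/m_T .
$$
Proposition 7 now shows that the order of (7) is necessary under pure DP. Proposition 9 gives the same conclusion under approximate DP, with $\psi^\circ$ in place of $\psi$. ∎

### E.3 Product distributions

A user with $m$ samples from a product of $d$ distributions on $[k]$ is a source with $T=md$. After smoothing, $K_E\le md$ and $\mathbb EK_E\ge m|E|/(2k)$. Concavity gives $\Gamma\le2kd/\psi(\alpha^2md)$. By Theorem 1(a),
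$$
\widetilde O\Big(\frac k{m\alpha^2}+\frac{k\sqrt d}{\alpha\varepsilon\sqrt m}+\frac{kd}\varepsilon\Big)
$$
users suffice for maximum row-wise $\ell_1$ error $\alpha$ under pure DP. This matches the lower bound of [GGU26] up to logarithmic factors.
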